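# Learning Minimum-Size BDDs from Complete Data: Conditional Limits on Approximation and Exact Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Given the labels of all $n=2^d$ points of $\{0,1\}^d$, a smallest decision tree and a smallest ordered binary decision diagram can be computed in polynomial time. We prove two hardness theorems for unrestricted binary decision diagrams (BDDs) on such complete data.

First, for some absolute constant $\varepsilon>0$, it is NP-hard under randomized reductions to distinguish data with a perfect BDD of size $s$ from data on which every BDD of size at most $(1+\varepsilon)s$ makes more than $\varepsilon n$ errors. Hence, unless NP = RP, BDDs cannot be learned in polynomial time with this size and accuracy, even with membership queries under the uniform distribution.

Second, under the randomized Exponential Time Hypothesis, exact minimization has no $2^{O(n^{1-\eta})}$-time algorithm for any $\eta>0$. Exhaustive search takes $2^{O(n)}$ time, so under this hypothesis it is close to optimal.

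## 1. Introduction

A binary decision diagram (BDD), or branching program, classifies an example by routing it through an acyclic graph of feature tests (Lee, 1959). Its *size* is the number of tests. Since paths may merge, a BDD can be much smaller than any equivalent decision tree.

Ordyniak et al. (2024) gave a fixed-parameter algorithm for learning a smallest BDD. Komusiewicz et al. (2025) improved the running time to $O((6s^2\delta D)^s\cdot sn)$. Here $s$ is the size bound, $n$ the number of examples, $D$ the domain size, and $\delta$ the largest Hamming distance between examples. They suggest that BDDs may be harder to optimize than trees because the topology must be chosen together with the tests.

Their lower bound for perfect classification does not reflect this difference. It comes from HITTING SET and applies equally to trees. Its source of hardness is the freedom to label unseen points.

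*Complete data*, where every point of $\{0,1\}^d$ is labeled, removes this freedom. On complete data, dynamic programming finds optimal decision trees (Guijarro et al., 1999) and optimal ordered BDDs (Friedman & Supowit, 1990) in polynomial time. We ask what is possible for unrestricted BDDs. Can one get arbitrarily close to the optimum efficiently? Can an exact algorithm substantially beat exhaustive search? The second question is the BDD version of the classical *perebor* problem (Trakhtenbrot, 1984).

The closest earlier work is by Glinskih & Riazanov (2025). Under the Exponential Time Hypothesis (ETH), they prove an $n^{\Omega(\log\log n)}$ lower bound for *partial* truth tables of length $n$, and they leave complete truth tables open. Ilango (2021) proved ETH-hardness of formula minimization from complete truth tables. Hirahara (2022) proved that circuit minimization from partial truth tables is NP-hard under randomized reductions. Under cryptographic assumptions, BDD size is known to be hard to approximate within far larger factors than ours (Allender et al., 2011). Our results rest on the worst-case hardness of satisfiability.

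**Problem statements.** We study the following restriction of BOUNDED-SIZE BDD (BSBDD). It is also known as the Minimum Branching Program Size Problem.

> COMPLETE BSBDD
> *Instance:* A labeling $\lambda\colon\{0,1\}^d\to\{0,1\}$, given as a table of $n=2^d$ bits, and an integer $s$.
> *Question:* Is there a BDD of size at most $s$ that classifies every example correctly?

Every labeling has a BDD of size $O(n/\log n)$ (Lee, 1959). Trying all such BDDs solves the problem in $2^{O(n)}$ time. Generic nonuniform speedups for compression problems improve the constant in such exponents (Hirahara et al., 2024; Mazor & Pass, 2024).

**Methods.** Both of our reductions produce labelings from random tables, so that every accurate BDD must contain a lot of information. The difficulty is that a BDD may encode this information in an arbitrary way. We give two ways to locate it.

The first is suggested by the one-step refinements of Komusiewicz et al. (2025), where each new test contributes one new branch to an existing diagram. We split a BDD into a skeleton of negligible description length and one *store* per feature. Classifying an example uses only the stores of features in which it differs from a fixed base point. This turns BDD minimization into a distributed storage problem, in which we encode VERTEX COVER.

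The second uses acyclicity. A BDD that stores information at almost the best possible rate must have many arcs that jump far in a topological order, and a path can use only a few of these. We turn this tension into a graph coloring constraint.

**Results.** Our first theorem has a constant gap in both size and accuracy.

**Theorem 1.1.** *There is a constant $\varepsilon>0$ such that every problem in NP has a randomized polynomial-time reduction to instances $(\lambda,s)$ of COMPLETE BSBDD with the following properties.*

1. *For a yes-instance, $\lambda$ always has a perfect BDD of size at most $s$.*
2. *For a no-instance, with probability at least $2/3$, every BDD of size at most $(1+\varepsilon)s$ misclassifies more than $\varepsilon n$ examples.*

**Corollary 1.2.** *Let $\varepsilon$ be as in Theorem 1.1.*

1. *Unless NP = ZPP, no deterministic polynomial-time algorithm approximates the minimum BDD size of complete data within a factor of $1+\varepsilon$.*
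2. *Suppose a randomized learner, given $s$ and membership queries to a function with a BDD of size at most $s$, runs in time polynomial in $s$ and $2^d$. Suppose that with probability at least $2/3$ it returns a BDD of size at most $(1+\varepsilon)s$ with error at most $\varepsilon$ under the uniform distribution. Then NP = RP.*

The *randomized ETH* states that, for some $c>0$, no bounded-error algorithm decides 3-SAT with $m$ clauses in $O(2^{cm})$ time (see Impagliazzo et al., 2001).

**Theorem 1.3.** *There is a randomized polynomial-time reduction, with two-sided error $o(1)$, from 3-SAT with $m$ clauses to COMPLETE BSBDD with $n,s\le m^{1+o(1)}$. Hence, under the randomized ETH, for no $\eta>0$ can COMPLETE BSBDD be solved in time $2^{O(n^{1-\eta})}$ or in time $2^{O(s^{1-\eta})}n^{O(1)}$.*

The two theorems use different constructions. The constant $\varepsilon$ that we obtain is very small. The one statement marked with (★) is proved in the appendix.

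## 2. Preliminaries

We write $[a]=\{1,\dots,a\}$, and logarithms are binary. For a graph $G$, let $\mathrm{vc}(G)$ be its vertex cover number and $\alpha(G)$ its independence number. In both reductions we assume that the input exceeds a sufficiently large constant size, since smaller inputs can be solved directly.

A *BDD* on $\{0,1\}^d$ is a rooted directed acyclic graph with two leaves, labeled 0 and 1. Every other vertex is a *split vertex*. It tests one feature and has one outgoing arc for each value. A feature may be tested repeatedly. Each example determines a *classification path* from the root to a leaf. The *size* is the number of split vertices, and a BDD is *perfect* if it makes no errors. Unreachable split vertices, and split vertices with two equal children, can be removed.

A decision tree with $a-1$ split vertices can tell apart any $a$ given distinct strings. We build BDDs from such trees by redirecting their leaves.

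We write $H$ for entropy, $I$ for mutual information, and $h$ for the binary entropy function. We use the bounds $2\min(p,1-p)\le h(p)\le2\sqrt p$, and the inequalities of Pinsker, Fano, Chernoff, and McDiarmid.

## 3. Hardness of Approximation

### 3.1. Splitting a BDD into Stores

Nečiporuk (1966) bounds the size of a BDD by treating groups of features separately. The next lemma refines this method: the descriptions of different groups can be combined.

**Lemma 3.1.** *Fix $d\ge2$, a size bound $S\ge1$, a partition of the features into groups, and a point $z\in\{0,1\}^d$. To each BDD $B$ of size at most $S$ one can assign a skeleton $\Gamma$ and a store $Z_X$ for each group $X$, such that the following hold.*

1. *There are $2^{O(S\log d)}$ possible skeletons.*
2. *If $B$ is random, then $\sum_X H(Z_X\mid\Gamma)\le S\log(S+2)$.*
3. *The output of $B$ on an example $x$ is determined by $x$, $\Gamma$, and the stores of the groups in which $x$ differs from $z$.*

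*Proof.* Call the arc that $z$ would take at a split vertex its *default arc*. The default arcs form two trees directed towards the leaves. Order the children in these trees arbitrarily, and number all vertices in preorder. The shapes of the two ordered trees take $O(S)$ bits to describe. They determine the numbering and all default arcs.

Let $\Gamma$ consist of these shapes, the number of the root of $B$, and the feature tested at each vertex. Let $Z_X$ list, for the vertices testing a feature of $X$, the ends of their non-default arcs. The skeleton determines the lengths of these lists. In total they have at most $S$ entries, each with at most $S+2$ possible values. Finally, $x$ takes a non-default arc only at a feature where it differs from $z$. ∎

### 3.2. Keys, Secrets, and Pointers

Let $G$ be a cubic graph with $k$ vertices, let $r,m,M$ be positive integers, and put $b=2^r$ and $K=kM$. We define random tables over $M$ *slots*.

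- For each vertex $v$ and slot $y$, choose a *key* $T_{v,y}$ independently and uniformly among the strings in $\{0,1\}^b$ with exactly $b/2$ ones. Let $T$ be the collection of all $K$ keys.
- A *round* has one *record* for each edge $e=vv'$ and slot $y$. The record consists of a uniform bit $\sigma$, its *secret*, and a pair of *pointers* $Y=(p,p')$. The pair is uniform subject to $T_{v,y}[p]=T_{v',y}[p']=\sigma$.
- Generate $m$ rounds, with all records independent given $T$. Write $V^j=(\sigma^j,Y^j)$ for round $j$, and $V^j_i$ for its record with index $i=(e,y)$.

Given the pointers, the key of either endpoint reveals the secret. Thus the keys of a vertex cover reveal all secrets. Using random keys to encode a covering problem follows Hirahara (2022), where the encrypted secrets are examples of a partial function. Here they will be stored in the BDD.

The next lemma says that no encoding is much cheaper than a vertex cover.

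**Lemma 3.2.** *For every $\gamma>0$ there are a power of two $r$ with $b\ge3/\gamma$ and an integer $m$ such that the following holds. For all $G$ and $M$, and every finite random variable $W$ jointly distributed with the tables,*
$$H(W)+\sum_{j=1}^m H(\sigma^j\mid Y^j,W)\ \ge\ bM\bigl(\mathrm{vc}(G)-\gamma k\bigr).$$

The variable $W$ may depend on the records as well as on the keys. We first derive Theorem 1.1 and then prove the lemma.

### 3.3. The Reduction

*Proof of Theorem 1.1.* There is a constant $\gamma>0$ for which the following is NP-hard: given a cubic graph $G$ on $k$ vertices and $\tau\le k$, distinguish $\mathrm{vc}(G)\le\tau$ from $\mathrm{vc}(G)>\tau+2\gamma k$ (see Chlebík & Chlebíková, 2006). Take $r,b,m$ from Lemma 3.2. Choose a constant $w$, and then a constant $g$, such that
$$\frac{3rm+b+2}{w}\le\frac1{3(5m+1)},\qquad 3rm(w+1)2^{-g}\le\frac12. \tag{1}$$

**Intuition.** The pointers must be accessible through many alternative groups of address features. This forces them into small private groups. The secrets must be accessible through just one of the address groups. The cheapest way to provide them is to keep the keys of a vertex cover in the store of that group.

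**Construction.** Greedily color the edges of $G$ with five colors so that each color class is a matching. Let $\ell$ be the least power of two with $\ell\ge3\log k$. Choose $M$ as a power of two with $2^\ell\ell^3\le K<2^{\ell+1}\ell^3$, and sample the tables. Write a slot as a bit string $y=(x,u)$ with $|u|=g$. There are two kinds of feature groups.

- Each *address group* $A_0,\dots,A_w$ contains a flag bit, a binary field for an edge $e$, a binary field for a number $\beta\in\{0,\dots,2r\}$, and a field for $x$.
- Each *private group* $P_{j,c}$, for $j\in[m]$ and $c\in[5]$, contains a flag bit and a field for $u$.

All fields have minimum length. An example is a *query* if it satisfies three conditions:

1. Exactly one address group $A_\theta$ and exactly one private group $P_{j,c}$ have flag 1.
2. The group $A_\theta$ names an edge $e$ of color $c$ and a valid $\beta$.
3. Either $\beta\ge1$ or $\theta=0$.

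A query refers to the record $V^j_{(e,(x,u))}$, where $x$ and $u$ come from the two flagged groups. Its label is the $\beta$th bit of the pointer pair if $\beta\ge1$, and the secret if $\beta=0$. All other examples have label 0. Set
$$s=\lceil(3rmK+bM\tau+K)/\ell\rceil .$$
There are $d=O(\log k)$ features, so the construction takes polynomial time.

**Yes-instances.** Let $C$ be a vertex cover of size at most $\tau$. Split $x=(x',x'')$ so that $x''$ takes $\ell/(2r)$ values. For fixed $(j,e,x',u)$, the pointer pairs over all $x''$ form one $\ell$-bit *word*. The BDD has seven consecutive stages.

1. A tree of size $O(k)$ rejects non-queries and determines $(\theta,j,e)$.
2. For each $(\theta,j,e)$, a tree reads $x'$ in $A_\theta$. These trees have at most $(w+1)2^{-g}\cdot3rmK/\ell\le K/(2\ell)$ vertices in total.
3. For each $(j,e,x')$, one tree, shared by all $\theta$, reads $u$ in the appropriate private group. These trees have at most $3rmK/\ell$ vertices. Each of their leaves determines a word.
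4. For each of the $2^\ell$ possible words, a tree of size $O(\ell)$ reads the flags and $x''$. This determines $(p,p')$.
5. For each $(p,p')$, a tree of size $O(k)$ reads the flags, $e$, and $\beta$. If $\beta\ge1$, it answers. Otherwise it selects an endpoint $v\in C$ of $e$ and the pointer for that endpoint.
6. For each $v\in C$ and $p\in[b]$, a tree reads the first $\log(M/\ell)$ bits of the slot in $A_0$. These trees have at most $bM\tau/\ell$ vertices. Each leaf determines the word formed by $T_{v,y}[p]$ over the $\ell$ slots $y$ with this prefix.
7. For each possible word, a tree of size $O(\ell)$ reads the flags and the rest of the slot, and returns the selected bit.

Stages 1, 4, 5, and 7 have $O(k+2^\ell\ell)=o(K/\ell)$ vertices. So the BDD is perfect and has size at most $s$, for every outcome of the tables.

**No-instances.** Let $\varepsilon>0$ be sufficiently small in terms of all previous constants, and let $S=\lfloor(1+\varepsilon)s\rfloor$. Since $\log(S+2)=(1+o(1))\ell$, we have
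$$\Lambda:=S\log(S+2)\le3rmK+bM\tau+2K. \tag{2}$$
For each outcome, let $B$ be a BDD of size at most $S$ with the smallest error fraction. Call this fraction $\mathrm{err}$.

The tables of different slots are independent. Changing one slot changes at most a $1/M$ fraction of the labels, and so changes $\mathrm{err}$ by at most $1/M$. If $\mathbb E[\mathrm{err}]>2\varepsilon$, McDiarmid's inequality gives $\Pr[\mathrm{err}\le\varepsilon]\le\exp(-2\varepsilon^2M)$, as required. We therefore assume $\mathbb E[\mathrm{err}]\le2\varepsilon$ and show that $\mathrm{vc}(G)\le\tau+2\gamma k$.

*Step 1: Choosing the base point.* The *core* of a query specifies its two flagged groups and their values. There are $\Phi=\frac32mK(2r(w+1)+1)$ cores. Each belongs to the same fraction $\Theta(1/K)$ of all examples. Thus the queries make up at least a fraction $c_1>0$ of the examples, where $c_1$ depends only on $r,m,w$.

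Choose $z$ with all flags 0 and all other features uniform. Completing a uniform core by the values of $z$ gives a uniform query. Hence we can fix $z$, independently of the tables, so that $B$ misclassifies in expectation at most a $2\varepsilon/c_1$ fraction of the completed cores. Let $\Delta$ be the set of misclassified completed cores. By subadditivity and concavity, $H(\Delta)\le\Phi\,h(2\varepsilon/c_1)$.

*Step 2: Collecting side information.* Apply Lemma 3.1 with base point $z$. Some $\theta\in[w]$ has $H(Z_{A_\theta}\mid\Gamma)\le\Lambda/w$. Put $\Xi=(\Gamma,Z_{A_\theta},\Delta)$. We have $S\log d=o(K)$ and $\Phi=O(K)$. By (1), (2), and the choice of $\varepsilon$,
$$H(\Xi)\le o(K)+\Lambda/w+\Phi\,h(2\varepsilon/c_1)\le K/(5m+1).$$
Let $W=(\Xi,Z_{A_0})$. Then
$$H(Z_{A_0}\mid\Gamma)\ge H(W)-H(\Xi). \tag{3}$$

*Step 3: Bounding the private stores.* Fix $j,c$ and write $Z=Z_{P_{j,c}}$. Let $Y^{j,c}$ and $\sigma^{j,c}$ be the pointers and secrets of round $j$ on edges of color $c$. By evaluating $B$ on completed cores and correcting the answers with $\Delta$, we obtain $Y^{j,c}$ from $(\Xi,Z)$ and $\sigma^{j,c}$ from $(W,Z)$. Therefore
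$$\begin{aligned}H(Z\mid\Gamma)\ge H(Z\mid\Xi)&=H(Y^{j,c}\mid\Xi)+H(Z\mid Y^{j,c},\Xi)\\&\ge H(Y^{j,c})-H(\Xi)+H(\sigma^{j,c}\mid Y^{j,c},W).\end{aligned} \tag{4}$$

The records of one round and color use disjoint keys. So their pointer pairs are independent, and by symmetry each is uniform on $[b]^2$. It follows that $\sum_{j,c}H(Y^{j,c})=3rmK$. Adding (3) and all instances of (4), and applying Lemma 3.2, gives
$$\Lambda\ge3rmK-K+H(W)+\sum_jH(\sigma^j\mid Y^j,W)\ge3rmK-K+bM(\mathrm{vc}(G)-\gamma k).$$
Together with (2), this yields $\mathrm{vc}(G)\le\tau+\gamma k+3k/b\le\tau+2\gamma k$. ∎

*Proof of Corollary 1.2.* For the first claim, run the reduction and accept if the approximation algorithm reports size at most $(1+\varepsilon)s$. This gives NP ⊆ coRP, and hence NP = ZPP. For the second, answer the learner's queries from the table, enforce its time bound, and check the size and error of its output. This gives NP ⊆ BPP, and hence NP = RP. ∎

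### 3.4. Proof of Lemma 3.2

Choose, in this order, a small $\rho\in(0,1/2)$, a large integer $R$, and a large power of two $r$, so that $b\ge3/\gamma$ and
$$h(\rho)+\frac6{R\rho^2}+\frac{2+\log(b+1)+\frac32R(2r+1)}b\le\gamma. \tag{5}$$
Then choose a multiple $m$ of $R$ so large that $\zeta:=2bR/m$ satisfies $\zeta+2(2r+3)\zeta^{1/4}\le1/R$. We may assume that both $H(W)$ and the sum in the lemma are at most $bK$, since otherwise there is nothing to prove.

*Step 1: Finding rounds that $W$ barely depends on.* Divide the rounds into $m/R$ batches of $R$ rounds. The batches are independent given $T$, so the quantities $I(W;\text{batch}\mid T)$ sum to at most $H(W)$. By averaging, some batch, which we rename as $V^1,\dots,V^R$, satisfies
$$I(W;V^1,\dots,V^R\mid T)+\sum_{j=1}^RH(\sigma^j\mid Y^j,W)\le\zeta K. \tag{6}$$
Let $W_j=(W,V^1,\dots,V^j)$. Let $\tilde V=(\tilde\sigma,\tilde Y)$ be a fresh round, independent of everything else given $T$.

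*Step 2: Decoding fresh records one at a time.* We condition on a few rounds to remove correlations, as in correlation rounding (Raghavendra & Tan, 2012). Order the $3K/2$ record indices. Put $C_{j,i}=(W_{j-1},V^j_{<i})$ and $I_{j,i}=I(V^j_i;C_{j,i}\mid T)$. By the chain rule and the independence of the records given $T$, the $I_{j,i}$ sum to the first term of (6). In particular, their average is at most $\zeta$.

By Pinsker's inequality, the laws of $(T,C_{j,i},V^j_i)$ and $(T,C_{j,i},\tilde V_i)$ have total variation distance at most $\sqrt{I_{j,i}}$. They agree on $(T,C_{j,i})$. We can thus couple them so that only the last component ever differs, and it does so with probability at most $\sqrt{I_{j,i}}$. A record has $2r+1$ bits. With $\xi_{j,i}=(2r+3)I_{j,i}^{1/4}$, Fano's inequality gives
$$H(V^j_i\mid C_{j,i})\ge H(\tilde V_i\mid C_{j,i})-\xi_{j,i}\ge H(\tilde V_i\mid W_j)-\xi_{j,i},$$
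$$H(Y^j_i\mid W_{j-1})\le H(\tilde Y_i\mid W_{j-1})+\xi_{j,i}.$$
By the chain rule and subadditivity,
$$\begin{aligned}H(\sigma^j\mid Y^j,W)&\ge H(V^j\mid W_{j-1})-H(Y^j\mid W_{j-1})\\&\ge\sum_i\Bigl(H(\tilde\sigma_i\mid\tilde Y_i,W_R)+H(\tilde Y_i\mid W_j)-H(\tilde Y_i\mid W_{j-1})-2\xi_{j,i}\Bigr).\end{aligned}$$

Now sum over $j\in[R]$. Given $T$, the pair $\tilde Y_i$ is uniform on $b^2/2$ values. So every $H(\tilde Y_i\mid W_j)$ lies in $[2r-1,2r]$, and the two middle terms telescope to at least $-1$ for each $i$. Using (6) and the concavity of the fourth root, we get
$$\operatorname*{avg}_i\,H(\tilde\sigma_i\mid\tilde Y_i,W_R)\le\zeta+\frac1R+2(2r+3)\zeta^{1/4}\le\frac2R.$$
Let $F_i\colon[b]^2\to\{0,1\}$ return the most likely value of $\tilde\sigma_i$ given $W_R$ and the pointer pair. The function $F_i$ is determined by $W_R$. Its error probability, averaged over $i$, is at most $1/R$.

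*Step 3: A decoder reveals one of its two keys.* Call a pair $(x,x')$ of balanced $b$-bit strings *compatible* with $F_i$ if $F_i(p,p')\ne x[p]$ for at most $\rho^2b^2/8$ of the $b^2/2$ pairs with $x[p]=x'[p']$. Call $i$ *bad* if its actual two keys are not compatible with $F_i$. By Markov's inequality, the expected number of bad indices is at most $6K/(R\rho^2)$.

Suppose $(x,x')$ and $(z,z')$ are both compatible with $F_i$. Let $a$ be the Hamming distance of $x$ and $z$, and $a'$ that of $x'$ and $z'$. Since the strings are balanced, exactly $aa'/4$ pairs $(p,p')$ satisfy $x[p]=x'[p']=0$ and $z[p]=z'[p']=1$. On each of these, $F_i$ is wrong for $(x,x')$ or for $(z,z')$. Hence $aa'/4\le\rho^2b^2/4$, and so $\min(a,a')\le\rho b$.

Let the *reference pair* of $i$ be the lexicographically first pair compatible with $F_i$, if one exists. Call a key *exposed* if, at one of its three indices, it is within distance $\rho b$ of the corresponding reference string. Every index that is not bad has an exposed key. So in each slot, the exposed keys together with one endpoint per bad index give a vertex cover. The expected number of exposed keys is therefore at least $M\,\mathrm{vc}(G)-6K/(R\rho^2)$.

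*Step 4: Counting information.* Given $W_R$, spend two bits per key to say which reference string, if any, is close to it. An exposed key then has at most $2^{h(\rho)b}$ possible values. Thus
$$H(T\mid W_R)\le2K+h(\rho)bK+b\Bigl(K-M\,\mathrm{vc}(G)+\frac{6K}{R\rho^2}\Bigr).$$
We also have $H(T)\ge K(b-\log(b+1))$ and
$$H(T)-H(T\mid W_R)\le H(W_R)\le H(W)+\tfrac32KR(2r+1).$$
Combining these bounds with (5) gives $H(W)\ge bM\,\mathrm{vc}(G)-\gamma bK$. ∎

## 4. A Lower Bound for Exact Algorithms

The many address groups of Section 3 make $n$ a large power of $s$. For Theorem 1.3 we can afford only one address, so we need a different source of hardness. We start from the following coloring problem.

**Lemma 4.1 (★).** *Given a 3-SAT formula with $m$ clauses, let $L=\lceil\log m\rceil$ and $q=\lfloor L^{1/100}\rfloor$. In randomized polynomial time one can construct a graph $G$ with $k\le m^{1+o(1)}$ vertices and maximum degree $L^{O(1)}$ such that, with probability $1-o(1)$,*

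1. *if the formula is satisfiable, then $G$ is $q$-colorable, and*
2. *otherwise $\alpha(G)\le k/L^2$.*

We replace $G$ by $q$ disjoint copies of itself and again write $k$ for the number of vertices. All stated properties persist. By shifting the colors cyclically between the copies, we may assume in the first case that every color class has exactly $k/q$ vertices.

### 4.1. The Construction

**Intuition.** Every vertex gets a random table, and every edge asks for the conjunction of two tables. Tables of the same color are never needed together, so they can share the vertices that decode them. If all independent sets are small, we show that no BDD can store the tables as efficiently. The difference is only $\Theta(\log\log m)$ bits per split vertex, so both bounds need that precision.

**Parameters.** Let $\ell$ be the least even integer with $2^\ell\ge L^4(m+k+|E(G)|)$. Then $L\le\ell=(1+o(1))L$. Put
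$$\mu=\lceil\log\ell\rceil,\qquad\nu=\lfloor0.9\mu\rfloor,\qquad Q=2^{\ell+5-\nu},\qquad A=\lceil\mu qQ/k\rceil .$$
Note that $k+|E(G)|\le Q/\ell$.

**Tables.** Each vertex has $A$ *short words* and $\mu A$ *long words*. A *position* in a word is a triple $(a,i,o)$ consisting of a block $a$, a side $i\in\{0,1\}$, and an offset $o$.

- A short word has the single block 0, with offsets $[\ell-3\mu]$ on each side.
- A long word has blocks $1,\dots,16$, with offsets $[\ell/2]$ on each side. The positions $(16,0,o)$ with $o\le\nu$ are omitted.

A *cell* is a word index together with a position of that word. For each vertex $v$ and cell $y$, choose an independent uniform bit $T(v,y)$. Let $N$ be the number of these bits, and put $M=kA(16\mu+2)$. Then $M=\Theta(\mu^2qQ)$ and $N=M\ell-kA\mu(\nu+6)$. Hence
$$M(\ell-\mu/16-1)\le N\le M\ell. \tag{7}$$

**Features and labels.** An example has binary fields for the following:

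- an index into the list of all single vertices and all edges of $G$, naming a set $X$;
- a word index, a block, a side, and an offset, naming a cell $y$.

It also has an *auxiliary feature* $f_{a,o}$ for each $a\in[15]$ and $o\in[2^\nu-1]$. The example is the *query* $(X,y)$ if its fields are valid and each $f_{a,o}$ equals 1 exactly when the position of $y$ has block at most $a$ and differs from $(a,0,o)$. The label of this query is $\bigwedge_{v\in X}T(v,y)$. All other examples have label 0. Set $s=\lfloor M(1+1/\ell)\rfloor$.

By the degree bound, the number of choices for $X$ and a word index is at most $L^{O(1)}Q$. Thus $d\le\ell+O(\ell^{0.9})$, and both $n$ and $s$ are at most $m^{1+o(1)}$.

### 4.2. Colorable Graphs

For arbitrary functions, BDD constructions with precise lower-order terms were given by Lozhkin & Shiganov (2010). We need a separate entry point for each table, so we give a direct construction.

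**Lemma 4.2.** *If $G$ has a $q$-coloring with classes of equal size, then with probability $1-o(1)$ there is a perfect BDD of size at most $s$.*

*Proof.* First reject non-queries, using $O(\ell^2)$ vertices. Then process the colors in order. For each color, a tree determines $X$. If $X$ has no vertex of this color, move on to the next color. Otherwise $X$ has exactly one such vertex $v$. Evaluate $T(v,y)$, reject if it is 0, and move on if it is 1. After the last color, accept.

This control structure has $O(qQ/\ell)$ vertices. It remains to evaluate the tables of one color class.

*Patterns.* Let $\mathcal C\subseteq\{0,1\}^{\ell/2}$ consist of the strings whose first $2^\nu-1$ bits form a Hamming codeword, with the check bits in the first $\nu$ places. Then $|\mathcal C|=2^{\ell/2-\nu}$. Every string agrees with a member of $\mathcal C$ outside some single offset in $[2^\nu-1]$. Every assignment to the offsets above $\nu$ extends to a member of $\mathcal C$.

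A *pattern* is a tuple $(a,\beta,c,z)\in[16]\times\{0,1\}\times\mathcal C\times\{0,1\}^{\ell/2}$. There are exactly $Q$ patterns. The *value* of a pattern at a long-word position $(a',i,o)$ is

- $z[o]$ if $i=1$,
- $c[o]$ if $i=0$ and $a'=a$, and
- $\beta$ otherwise.

*Decoders.* For each side $i$ and each $x\in\{0,1\}^{\ell-3\mu}$, build a tree $D_i(x)$ of size $O(\ell)$ that reads the block and the offset $o$. In block 0 it returns $x[o]$. In the other blocks, $D_0(x)$ interprets the first $\ell/2+5-\nu$ bits of $x$ as $(a,\beta,c)$, and $D_1(x)$ interprets the first $\ell/2$ bits as $z$. Each returns the pattern value on its side. All decoders together have $O(2^\ell/\ell^2)=O(Q/\ell)$ vertices.

A *pair vertex* for $(x_0,x_1)$ tests the side $i$ and continues to $D_i(x_i)$. On short-word positions it computes the short word $(x_0,x_1)$. On long-word positions it computes a pattern, which is uniform if the short word is uniform.

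Create one pair vertex for each short word in the color class. There are at least $\mu Q$ of these. So the expected number of patterns that none of them computes is at most $Qe^{-\mu}=o(Q/\ell)$. Add a pair vertex for each missing pattern. By Markov's inequality, with probability $1-o(1)$ this adds at most $qQ/\ell$ vertices over all colors.

*Long words.* Fix a long word. For each $a\le15$, choose $c_a\in\mathcal C$ and $o_a\in[2^\nu-1]$ such that side 0 of block $a$ agrees with $c_a$ outside offset $o_a$. Choose $c_{16}\in\mathcal C$ agreeing with side 0 of block 16. Let $z_a$ be side 1 of block $a$. Let $\beta_1=0$, and for $a>1$ let $\beta_a$ be the bit at position $(a-1,0,o_{a-1})$.

Use 15 vertices to test $f_{1,o_1},\dots,f_{15,o_{15}}$ in turn. Take exit $a$ at the first test with value 1, and exit 16 if there is none. Exit $a$ leads to a pair vertex for the pattern $(a,\beta_a,c_a,z_a)$.

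The positions reaching exit $a$ are those of block $a$, without $(a,0,o_a)$ if $a\le15$, and with $(a-1,0,o_{a-1})$ if $a>1$. The pattern is correct on all of them.

*Counting.* For each vertex of $G$, a tree with fewer than $A(\mu+1)$ vertices reads the word index. The short words use $A$ further vertices and the long words use $15\mu A$. These counts sum to at most $M$ over all of $G$. Everything else takes $O(qQ/\ell)=o(M/\ell)$ vertices. ∎

### 4.3. Graphs Without Large Independent Sets

We now compress a given BDD by erasing arcs and recovering the tables through other queries. Golynski (2009) used an argument of this kind to prove lower bounds for succinct data structures.

**Lemma 4.3.** *If $\alpha(G)\le k/L^2$, then with probability $1-o(1)$ there is no perfect BDD of size at most $s$.*

*Proof.* Fix tables $T$ that have a perfect BDD $B$ of size at most $s$. We give a short description of $T$. We may assume that $B$ has a split vertex, since otherwise $T$ is all zero, and that all split vertices are reachable.

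*Step 1: Short and long arcs.* Run a depth-first search on the split vertices, exploring the 0-arc first, and number them in postorder from 1. Give the two leaves the numbers $-1$ and $0$. Every arc then goes from a larger number to a smaller one. At most $s+1$ arcs lie outside the search tree, counting the arcs into the leaves.

Let $\kappa=\ell^{1/3}$. Call a non-tree arc $(u,u')$ *long* if $u-u'>s/\kappa$, and *short* otherwise. The *checkpoints* are the at most $\kappa+1$ multiples of $s/\kappa$ in $[0,s]$. Every long arc *crosses* some checkpoint $c$, meaning that $u'<c\le u$. A path crosses each checkpoint at most once, so it has at most $\kappa+1$ long arcs.

*Step 2: Few arcs are indispensable.* Consider an entry $(v,y)$ with $T(v,y)=1$. Its *certificates* are the classification paths of the queries $(X,y)$ that have $v\in X$ and label 1. Taking $X=\{v\}$ shows that there is at least one. A long arc is a *pivot* of the entry if it lies on all of its certificates.

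Fix a cell $y$ and a checkpoint. For each arc that crosses this checkpoint and is a pivot of some entry $(v,y)$, select one such $v$. Suppose two different arcs select vertices $v,v'$ that are equal or adjacent. Then the query $(\{v,v'\},y)$ has label 1, so its path contains both arcs and crosses the checkpoint twice. This is impossible.

Hence the selected vertices are distinct and form an independent set. There are $N/k$ cells, so the total number of pivots is at most
$$(N/k)(\kappa+1)\alpha(G)\le N(\kappa+1)/L^2=O(s\ell^{-2/3}).$$

*Step 3: Erasing arcs.* Erase each long arc that is not a pivot of any entry, independently with probability $p=\mu/\ell$. An entry with value 1 is *lost* if every certificate of it contains an erased arc.

Fix one certificate of an entry. For each erasable arc $e$ on it, fix another certificate that avoids $e$. This exists because $e$ is not a pivot. If the entry is lost, then some such $e$ is erased, and so is an arc on the certificate chosen for $e$. This has probability at most $(\kappa+1)^2p^2$. The expected number of lost entries is thus $O(s\mu^2\ell^{-1/3})=o(s/\mu)$.

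*Step 4: The description.* We write down the following.

- The number of split vertices. Then, for each of them in postorder, its feature and the kind of each outgoing arc: tree, short, retained long, or erased. This takes $s\log d+O(s)$ bits and determines the search tree.
- The ends of the short arcs, with $\log s-\log\kappa+O(1)$ bits each.
- The ends of the retained long arcs, with $\log s+O(1)$ bits each.
- The lost entries. Divide the $N$ entries into groups of $\ell$, and spend one bit per group and $\mu+1$ bits per lost entry. This takes $O(s)$ bits in expectation.

This determines $T$. Indeed, an entry $(v,y)$ has value 1 exactly if it is listed as lost, or some query $(X,y)$ with $v\in X$ reaches the 1-leaf without using an erased arc.

For a long arc that is not a pivot, erasure saves $p\log s\ge\log\kappa$ bits in expectation. Forgoing a saving of $\log\kappa$ bits on every pivot costs only $o(s)$ bits. So some outcome of the erasures gives a description of length at most
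$$s\bigl(\log s+\log d-\mu/3+O(1)\bigr).$$

We have $\log s\le\ell-0.9\mu+0.01\mu+o(\mu)$ and $\log d\le\mu+O(1)$. The length is therefore at most
$$s(\ell-\mu/5)\le M(\ell+1-\mu/5)\le N-M\mu/8,$$
where the last step uses (7). Only an $o(1)$ fraction of the $2^N$ choices of $T$ can have such a description. ∎

*Proof of Theorem 1.3.* Lemmas 4.1 to 4.3 show that the reduction is correct with probability $1-o(1)$. It takes polynomial time and gives $n,s\le m^{1+o(1)}$. An algorithm with either stated running time would thus decide 3-SAT with bounded error in $2^{o(m)}$ time. ∎

## 5. Conclusion

Complete data makes decision trees and ordered BDDs easy to optimize, but not unrestricted BDDs. Unless NP = RP, some constant slack in both size and accuracy does not suffice for a polynomial-time algorithm. Under the randomized ETH, the exponent of exhaustive search cannot be reduced by a polynomial factor. The same holds for the near-linear dependence on $s$ in the exponent of the witness algorithm, even when every label is known.

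Three questions remain open here. Is approximation hard within every constant factor? Can the time lower bound be raised from $2^{n^{1-o(1)}}$ to $2^{\Omega(n)}$? Can the reductions be derandomized? The last appears difficult, since a deterministic version of either construction would produce explicit truth tables of BDD size $2^{\Omega(d)}$.

## Appendix

## A. Additional Material for Section 4

### A.1. Proof of Lemma 4.1

The proof assembles known techniques so that the output has almost linear size. We use the test of Samorodnitsky & Trevisan (2000) with the analysis of Håstad & Wigderson (2003). We apply the conflict graph construction of Feige et al. (1996), sparsified as in Trevisan (2001). Colorability comes from extending the labels, as in Feige & Kilian (1998), Khot (2001), and Huang (2013).

A LABEL COVER instance is a bipartite graph with a label set $\Sigma_x$ at each vertex $x$. Each edge $e=uv$, with $u$ on the left, has a map $\pi_e\colon\Sigma_v\to\Sigma_u$. A labeling $\varphi$ satisfies $e$ if $\pi_e(\varphi(v))=\varphi(u)$.

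We use the following theorem of Moshkovitz & Raz (2010). For every constant $\xi>0$, 3-SAT with $m$ clauses reduces in polynomial time to LABEL COVER of size $m^{1+o(1)}$ with constant-size label sets. If the formula is satisfiable, all edges can be satisfied. Otherwise every labeling satisfies at most a $\xi$ fraction of them.

Fix $t=1000$, $\eta=1/(2t^2)$, and $\xi=4\eta2^{-2t^2}$. Replace each $\Sigma_x$ by $\Sigma_x'=\Sigma_x\times[q]$, and let the maps preserve the second component. This does not change the maximum fraction of satisfied edges.

**The test.** A *proof* gives an odd function $\Pi_x\colon\{\pm1\}^{\Sigma'_x}\to\{\pm1\}$ for every vertex $x$, stored with one bit per pair $\{f,-f\}$. Its length is $P\le m^{1+o(1)}2^{O(q)}=m^{1+o(1)}$.

Choose a left vertex $u$ with probability proportional to its degree. Choose independent uniform incident edges $e_j=uv_j$ for $j\in[t]$. For $i,j\in[t]$, choose uniform vectors $f_i\in\{\pm1\}^{\Sigma'_u}$ and $g_j\in\{\pm1\}^{\Sigma'_{v_j}}$. Also choose $z_{ij}\in\{\pm1\}^{\Sigma'_{v_j}}$ with entries that are independently $-1$ with probability $\eta$. Accept if, for all $i,j$,
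$$C_{ij}:=\Pi_u(f_i)\,\Pi_{v_j}(g_j)\,\Pi_{v_j}\bigl((f_i\circ\pi_{e_j})\,g_j\,z_{ij}\bigr)=1.$$

**Soundness of the test.** Suppose the formula is unsatisfiable. The acceptance probability is $2^{-t^2}\sum_{J\subseteq[t]^2}c_J$, where $c_J=\mathbb E\prod_{(i,j)\in J}C_{ij}$. Consider $J\ne\emptyset$, and assume by symmetry that $(1,1)\in J$.

After fixing all randomness except $f_1,g_1,z_{11}$, the product has the form
$$F(f_1)\,F'(g_1)\,\Pi_{v_1}\bigl((f_1\circ\pi_{e_1})g_1z_{11}\bigr)$$
for $\pm1$-valued functions $F,F'$. Given $u$, the function $F$ is independent of $e_1$. By Fourier expansion, the expectation over $f_1,g_1,z_{11}$ is
$$\sum_{U\subseteq\Sigma'_{v_1}}\widehat F(U^\oplus)\,\widehat{F'}(U)\,\widehat\Pi_{v_1}(U)\,(1-2\eta)^{|U|},$$
where $U^\oplus$ is the set of labels with an odd number of preimages in $U$. Only sets of odd size contribute, and for these $U^\oplus\ne\emptyset$. Cauchy–Schwarz, Parseval's identity, and the bound $(1-2\eta)^{2a}\le1/(4\eta a)$ give
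$$4\eta\,c_J^2\le\mathbb E\sum_{|U|\text{ odd}}\widehat F(U^\oplus)^2\,\widehat\Pi_{v_1}(U)^2/|U|.$$

Now label each right vertex $v$ by a uniform element of a set drawn with probabilities $\widehat\Pi_v(\cdot)^2$. Label each left vertex by first drawing $F$ and then doing the same with $\widehat F(\cdot)^2$, using any label if the set is empty. The expected fraction of satisfied edges is at least the right-hand side above. Hence $4\eta c_J^2\le\xi$, so $|c_J|\le2^{-t^2}$. The test therefore accepts with probability at most $2^{1-t^2}$.

**Runs.** A *run* consists of $r=\lceil3\log L/(t^2-1)\rceil$ independent tests, and it accepts if all of them do. It reads $O(\log L)$ proof bits. For an unsatisfiable formula, it accepts any fixed proof with probability at most $L^{-3}$. A *view* specifies the $2tr$ answers $\Pi_u(f_i)$ and $\Pi_{v_j}(g_j)$. In an accepting run, these determine all other answers.

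For an original labeling $\varphi$ and $a\in[q]$, let $\Pi^{\varphi,a}_x(f)=f(\varphi(x),a)$. Call a run *flexible* if both of the following hold:

- Some labeling of its vertices satisfies all its edges.
- For every such labeling $\varphi$ and every view, some $\Pi^{\varphi,a}$ makes the run accept with that view.

There are $L^{O(1)}$ local labelings and views, so flexibility can be checked in polynomial time.

Fix the edges of a run, a labeling $\varphi$ satisfying them, and a view. Each $a$ succeeds with probability at least
$$\bigl(2^{-2t}(1-\eta)^{t^2}\bigr)^r\ge2^{-(2t+1)r}=\Omega(L^{-0.007}).$$
Different values of $a$ use disjoint coordinates, so these events are independent. All $q$ values fail with probability $\exp(-\Omega(L^{0.003}))$. By a union bound, for a satisfiable formula a run is flexible with probability $1-o(1)$.

**The graph.** Sample $PL^3$ independent runs. If fewer than half are flexible, output the complete graph on $L^2$ vertices. This graph satisfies the second condition of the lemma. For a satisfiable formula, this case has probability $o(1)$ by Markov's inequality.

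Otherwise, create one vertex for each flexible sampled run and each view. By flexibility, each vertex assigns consistent values to the proof bits it reads. The number of vertices satisfies $PL^3/2\le k\le m^{1+o(1)}$.

For each proof bit, place an expander of degree $L^{O(1)}$ on the vertices reading it. Choose it so that any two disjoint sets, each containing more than an $L^{-3}$ fraction of these vertices, are joined by an edge. Powers of explicit constant-degree expanders have this property by the expander mixing lemma (see Hoory et al., 2006). Keep those edges whose endpoints assign different values to the bit. The resulting graph $G$ has maximum degree $L^{O(1)}$.

**Correctness.** Suppose the formula is satisfiable, and fix a labeling $\varphi$ satisfying all edges. Color each vertex with an $a\in[q]$ for which $\Pi^{\varphi,a}$ agrees with it. Vertices of the same color agree with one proof, so they are not adjacent.

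Suppose the formula is unsatisfiable. By the Chernoff bound, a fixed proof is accepted by at least $6P$ sampled runs with probability at most $2^{-6P}$. So with probability $1-o(1)$, none of the $2^P$ proofs is accepted that often.

Take an independent set. For each proof bit, one of the two values is assigned within this set by at most an $L^{-3}$ fraction of all vertices reading the bit. Remove the vertices of the set that assign this value. In total this removes $O(kL^{-3}\log L)$ vertices. The remaining vertices agree with a single proof and belong to distinct accepting runs. Therefore
$$\alpha(G)\le6P+O(kL^{-3}\log L)\le k/L^2.\qquad∎$$
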